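# Posterior Consistency for Multiple Quantiles of an Observed or Latent Response, with a Sharp Threshold in the Normal Random Effects Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A product of asymmetric Laplace densities is a convenient pseudo-likelihood for fitting $K$ linear regression quantiles together. Sriram, Ramamoorthi and Ghosh (2012) proved posterior consistency when the response is observed. They also proposed the method, without theory, for a latent response in a hierarchical model. We prove one consistency theorem for both settings, for fixed $K$ and proper priors, under moment and identifiability conditions. For a latent response, the first stage of the model must concentrate, and it must outweigh the prior mass near zero scales.

The last requirement is sharp. In the balanced normal random effects model, with bounded covariates, a finite third moment and regular priors, an explicit statistic decides the outcome. If it tends to $+\infty$, the posterior is consistent. If it tends to $-\infty$, all $K$ quantile planes collapse onto the pooled least squares plane. For $K\ge2$ and inverse gamma scale priors, the transition occurs at order $\log n$ replicates for each of $n$ subjects. Without first-stage covariates, we locate it up to a bounded number of replicates. On the consistent side, for a smooth latent density, we obtain the contraction rate and the leading bias.

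**Key words:** Asymmetric Laplace distribution; Bayesian quantile regression; Hierarchical models; Posterior consistency; Pseudo-likelihood; Random effects

## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) estimates the $\tau$th conditional quantile of a response $V_i$ given covariates $X_i$ by solving

$$\min_b\sum_{i=1}^n\rho_\tau(V_i-X_i^Tb),\qquad \rho_\tau(u)=u\,(\tau-I_{(u\le0)}).\tag{1}$$

Yu and Moyeed (2001) made this a Bayesian procedure by taking the asymmetric Laplace density (ALD) as a working likelihood. Sriram, Ramamoorthi and Ghosh (2012), henceforth SRG, multiplied $K$ such densities in order to estimate $K$ quantiles at once. Their main theorem gives posterior consistency when the $V_i$ are observed. They also used the product as the distribution of an unobserved random effect, a case that their theorem does not cover.

In this paper, we extend the theorem to latent responses and determine where the extension fails. The difficulty is that the product of ALDs is not normalized. When the $K$ planes coincide and all scales equal $\sigma$, its integral is of order $\sigma^{-(K-1)}$. An observed response with genuine spread rules out such parameters as $\sigma\to0$. A latent response can move onto the common plane and collect this unbounded mass.

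We establish three results.

(a) Theorem 1 gives almost sure consistency, with exponential decay, for any first stage that satisfies explicit concentration conditions. For an observed response it yields the theorem of SRG, with unrestricted scales and a weaker design condition.

(b) Theorem 2 shows that the condition in Theorem 1 is sharp in the normal random effects model with $T$ replicates per subject, under regularity conditions on the data and the prior. Below the threshold, every fitted quantile plane merges with the least squares plane. With $K\ge2$, inverse gamma scale priors and no first-stage covariates, the threshold is, up to a bounded term,

$$T=\frac{2(K-1)\log n+\log\log n}{\log(1+\omega^2/\nu_0^2)}.\tag{2}$$

Here $\nu_0^2$ is the error variance and $\omega^2=\min_bE(V_1-X_1^Tb)^2$.

(c) Theorem 3 shows that above the threshold, for a smooth latent density, the posterior contracts at rate $n^{-1/2}+T^{-1}$. It also gives the coefficient of $T^{-1}$.

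The theory for an observed response is well developed. Sriram et al. (2013) proved consistency for one quantile. Sriram et al. (2016) treated several quantiles in nonlinear models, and found that normalizing the product is misleading. Sriram and Ramamoorthi (2020) obtained the root-$n$ rate for one quantile with a fixed scale and a bounded parameter space. Sriram (2015) and Yang et al. (2016) corrected the posterior variance. General results on misspecified and loss-based posteriors are given by Chernozhukov and Hong (2003), Kleijn and van der Vaart (2012), Miller (2021) and Syring and Martin (2023). The observed case of Theorem 1 is close to this literature. Our contribution is the passage to latent responses and the sharp condition for it.

In quantile mixed models, such as those of Nava and Sigrist (2026), the ALD is placed on the observations and the random effects have a proper distribution. The unbounded mass described above does not arise there. Biases of order $1/T$ are known for misspecified random effects distributions (Arellano and Bonhomme 2009) and for empirical quantiles of noisy draws (Jochmans and Weidner 2019), and these are the closest precedents for Theorem 3. Degeneracy at a zero scale is familiar from normal mixtures (Kiefer and Wolfowitz 1956) and from improper priors in mixed models (Hobert and Casella 1996). In Theorem 2, by contrast, both the prior and the posterior are proper. We know of no earlier consistency or inconsistency theorem for the hierarchical procedure of SRG.

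Section 2 sets out the model and section 3 states the results. Section 4 works out examples, and section 5 concludes. The theorems are proved in the appendices.

## 2 Methodology and Extension

### 2.1 The Pseudo-Likelihood

Fix $0<\tau_1<\dots<\tau_K<1$. Let $(V_i,X_i)\in\mathbb R\times\mathbb R^p$, $i\ge1$, be independent, with any intercept included in $X_i$. Write $V=(V_1,\dots,V_n)$, and let $X$ be the matrix with rows $X_i^T$. The Euclidean norm is $|\cdot|$, and $\|v\|_r=(n^{-1}\sum_i|v_i|^r)^{1/r}$ for $v\in\mathbb R^n$.

The parameter is $\theta=(\beta,\sigma)$, with $\beta_k\in\mathbb R^p$ and $\sigma_k\in S_k$ for $k\le K$. Each $S_k$ is an interval that is closed relative to $(0,\infty)$, and may be all of $(0,\infty)$. At a response vector $v$, the pseudo-likelihood of SRG is

$$L(v,\theta)=\prod_{k=1}^K\sigma_k^{-n}\exp\left\{-\frac{nR_k(v,\beta_k)}{\sigma_k}\right\},\qquad R_k(v,b)=\frac1n\sum_{i=1}^n\rho_{\tau_k}(v_i-X_i^Tb).\tag{3}$$

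We denote the prior on $\theta$ by $\Pi$.

### 2.2 Extension to Hierarchical Models

Suppose that $V$ is seen only through first-stage data, whose likelihood depends on $v$ and on nuisance parameters that are a priori independent of $\theta$. Integrate out the nuisance parameters. We assume that the result can be normalized to a probability measure $Q_n(dv)$ on the intended range of $v$. The joint posterior is

$$\Pi_n(dv,d\theta)\propto L(v,\theta)\,Q_n(dv)\,\Pi(d\theta).\tag{4}$$

An observed response is the case $Q_n=\delta_V$.

The leading example is the normal random effects model

$$C_{ij}=Z_{ij}^T\gamma_0+V_i+\nu_0e_{ij},\qquad i\le n,\quad j\le T=T_n.\tag{5}$$

Here $Z_{ij}\in\mathbb R^q$, with $q=0$ allowed, and $\nu_0>0$. The $e_{ij}$ are independent standard normal variables, independent of the covariates and the $V_i$. The model is fitted with unknown $\gamma$ and $\nu$, and with $v$ ranging over $\mathbb R^n$.

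## 3 Theoretical Properties

### 3.1 Posterior Consistency

Let $\beta_0=(\beta_{01},\dots,\beta_{0K})$ be the true coefficients. Put $r_k=\lim_nER_k(V,\beta_{0k})$, let $\sigma_{0k}$ be the point of $S_k$ nearest to $r_k$, and let $\theta_0=(\beta_0,\sigma_0)$. This is the limit identified by SRG. We also need

$$d(v)=\min_b\|v-Xb\|_1,\qquad M(\sigma)=\min_{l\le K}\prod_{k\ne l}\max(1,\sigma_k^{-1}),\qquad A_n=\frac1n\log\int M^n\,d\Pi.\tag{6}$$

The number $A_n\ge0$ measures the mass that the pseudo-likelihood can gain from small scales. It vanishes when $K=1$.

Assumptions 1 to 4 concern the prior, the covariates, identifiability and moments, respectively. Assumptions 5 and 6 are alternative conditions on the first stage, and they refer to a given sample path.

**Assumption 1.** $\Pi$ is a probability measure with $\theta_0$ in its support.

**Assumption 2.** $\sup_iE|X_i|^2<\infty$.

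**Assumption 3.** For each $k$ and each $b\ne\beta_{0k}$, $\ \liminf_nE\{R_k(V,b)-R_k(V,\beta_{0k})\}>0$.

**Assumption 4.** For each $k$, $\sum_ii^{-2}E(V_i-X_i^T\beta_{0k})^2<\infty$, and the limit $r_k$ exists and is finite. Either all $r_k$ are positive, or all $S_k$ are bounded away from zero.

**Assumption 5.** For each $\delta>0$, $\ n^{-1}\log Q_n(\|v-V\|_1>\delta)\to-\infty$.

**Assumption 6.** There are numbers $\varepsilon_n\in(0,1]$ and $B_n$ with the following properties.

(i) For each $\delta>0$, $\ n^{-1}\log Q_n(\|v-V\|_1>\delta)+K\log(1/\varepsilon_n)\to-\infty$.

(ii) For large $n$, the restriction of $Q_n$ to $\{d(v)\le\varepsilon_n\}$ has a Lebesgue density bounded by $e^{-nB_n}$, and $B_n-A_n\to\infty$.

**Theorem 1.** *Let assumptions 1 to 4 hold. Consider the following cases.*

*(a) The response is observed, so that $Q_n=\delta_V$.*

*(b) All $S_k$ are bounded away from zero, and assumption 5 holds.*

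*(c) Assumption 6 holds.*

*On almost every sample path for which one of these applies, the posterior (4) is proper for large $n$, and every neighborhood $U$ of $\theta_0$ satisfies*

$$\limsup_{n\to\infty}\frac1n\log\Pi_n(\theta\notin U)<0.\tag{7}$$

The proof is in Appendix A.

**Remark 1.** Case (a) contains Theorem 1 and Remark 1 of SRG. Only assumption 3 needs comment. SRG assume that, on each of four covariate quadrants bounded away from the axes, the response has positive average probability arbitrarily close to its quantile. Their condition is printed for the right side of the quantile. It must be read together with its mirror image, since otherwise the quantile need not be unique.

Given $u=b-\beta_{0k}\ne0$, choose a quadrant on which all terms of $X_i^Tu$ have the same sign, so that $|X_i^Tu|\ge c>0$ there. With $\epsilon_i=V_i-X_i^T\beta_{0k}$, we have

$$E\{\rho_{\tau_k}(\epsilon_i-t)-\rho_{\tau_k}(\epsilon_i)\mid X_i\}=\int_0^t\{P(\epsilon_i\le y\mid X_i)-\tau_k\}\,dy.$$

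This is nonnegative for every $t$. It is at least $(c/2)P(0<\pm\epsilon_i<c/2\mid X_i)$ when $\pm t\ge c$. Assumption 3 follows. Unlike the quadrant condition, it allows positive and binary covariates.

**Remark 2.** Assumption 5 can hold however slowly the first stage learns $V$. Suppose that $Q_n=\prod_iQ_{ni}$, and that the $V_i$ and the supports of the $Q_{ni}$ lie in one bounded interval. For every $\lambda>0$, Markov's inequality gives

$$\frac1n\log Q_n(\|v-V\|_1>\delta)\le-\lambda\delta+C_\lambda\int\|v-V\|_1\,dQ_n.$$

It is therefore enough that the last integral tends to zero.

### 3.2 A Sharp Threshold in the Normal Random Effects Model

We now take $S_k=(0,\infty)$, so that $\sigma_{0k}=r_k$. The next two assumptions concern the data and the prior in model (5).

**Assumption 7.** The $(V_i,X_i)$ are i.i.d., $E|V_1|^3<\infty$, assumption 3 holds, and all $r_k>0$. The $X_i$ and $Z_{ij}$ are uniformly bounded, and $2\le T\le e^n$. For some $\lambda_0>0$, almost surely for large $n$,

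$$W:=\frac1{nT}\sum_{i,j}(Z_{ij}-\bar Z_i)(Z_{ij}-\bar Z_i)^T\ge\lambda_0I,$$

where a bar denotes an average over $j$.

**Assumption 8.** A priori, $\beta,\sigma_1,\dots,\sigma_K,\gamma,\nu$ are independent. The vectors $\beta$ and $\gamma$ have bounded, continuous and everywhere positive probability densities. The variance $\nu^2$ is inverse gamma with parameters $a_\nu,b_\nu>0$. The $\sigma_k$ have a common distribution $G$ whose support contains $r_1,\dots,r_K$, and $\int\sigma^{-n}dG\le e^{Cn^2}$ for some $C$ and all $n\ge1$.

Let $\mathrm{RSS}_1$ be the residual sum of squares from regressing $C_{ij}$ on $Z_{ij}$ and subject indicators. Let $\mathrm{RSS}_0$ be that from the pooled regression of $C_{ij}$ on $(X_i,Z_{ij})$, whose coefficients we denote by $(\tilde b,\tilde\gamma)$. Define

$$\Delta_n=\frac12\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1},\qquad \Lambda_n=T\Delta_n-\frac12\log T-A_n.\tag{8}$$

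The statistic $\Lambda_n$ depends only on two least squares fits and on the prior.

**Theorem 2.** *In model (5), under assumptions 7 and 8, the following hold on almost every sample path. The posterior is proper for large $n$, and:*

*(i) If $\Lambda_n\to+\infty$, then assumption 6 is satisfied, and hence (7) holds.*

*(ii) If $\Lambda_n\to-\infty$, then for every $\delta>0$,*

$$\Pi_n\Big(\max_k|\beta_k-\tilde b|<\delta,\ \ \max_k\sigma_k<\delta,\ \ \|v-X\tilde b\|_1<\delta\Big)\to1.$$

The proof is in Appendix B. In case (ii) the posterior of $\sigma$ is inconsistent. So is that of $\beta$, whenever two of the true quantile planes differ.

**Remark 3.** SRG (section 2.3) report that their sampler can assign almost all variation to the error term and almost none to the latent variable. They treat this as slow convergence. Part (ii) shows that, under our assumptions, the exact posterior can behave in this way.

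### 3.3 Rate of Contraction

For the rate, we require the latent density to be smooth.

**Assumption 9.** Given all the $X_i$ and $Z_{ij}$, the $V_i$ are independent, with densities $f(\cdot\mid X_i)$ and $\tau_k$th quantiles $X_i^T\beta_{0k}$. The derivative $f'(v\mid x)$ in $v$ is bounded, and it is uniformly continuous in $v$, uniformly in $x$. With $f_k(x)=f(x^T\beta_{0k}\mid x)$, each matrix $H_k=E\{f_k(X_1)X_1X_1^T\}$ is nonsingular.

Put $f_k'(x)=f'(x^T\beta_{0k}\mid x)$, and define $\xi=(\xi_1,\dots,\xi_K)$ by

$$a_k=\sum_{l=1}^K\frac{I_{(l>k)}+\frac12I_{(l=k)}-\tau_l}{r_l},\qquad \xi_k=\nu_0^2H_k^{-1}E\big[X_1\{a_kf_k(X_1)-f_k'(X_1)\}\big].\tag{9}$$

**Theorem 3.** *In model (5), let assumptions 7 to 9 hold, and let $\Lambda_n\to+\infty$ almost surely. Then for every $\eta>0$ and every $t_n\to\infty$,*

$$\Pi_n\left(\Big|\beta-\beta_0-\frac\xi T\Big|>\frac{t_n}{\sqrt n}+\frac\eta T\right)\to0\quad\text{in probability}.\tag{10}$$

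*If moreover $\xi\ne0$, the posterior of $\beta$ contracts at $\beta_0$ at rate $n^{-1/2}$ if and only if $\liminf T/\sqrt n>0$.*

The proof is in Appendix C.

## 4 Examples

### 4.1 Inverse Gamma Priors

SRG give the scales inverse gamma priors. For these priors the threshold is explicit.

**Corollary 1.** *Let assumptions 7 and 8 hold, with $K\ge2$ and $G$ inverse gamma. Almost surely, case (i) of Theorem 2 occurs if $T/\log n\to\infty$, and case (ii) occurs if $T/\log n\to0$. In particular, the posterior collapses for every fixed $T$.*

*Suppose also that $q=0$, and let $T_n^*$ be the right side of (2). Almost surely, case (i) occurs if $T-T_n^*\to+\infty$, and case (ii) occurs if $T-T_n^*\to-\infty$.*

*Proof.* We have $M\le\prod_k\max(1,\sigma_k^{-1})^{(K-1)/K}$. Jensen's inequality and the gamma moments then give $\int M^nd\Pi\le(Cn)^{(K-1)n}$. Conversely, $M\ge n^{K-1}$ when all $\sigma_k\le1/n$, and this event has prior probability at least $e^{-Cn}$. Hence

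$$A_n=(K-1)\log n+O(1).$$

The first assertion follows from $cT-C\le T\Delta_n\le CT$, which is proved in Lemma 4.

Let $q=0$. Then $(\mathrm{RSS}_0-\mathrm{RSS}_1)/(nT)=\min_b\|V+\nu_0\bar e-Xb\|_2^2$. Project $V$ and $\bar e$ off the columns of $X$ and expand the square. Almost surely:

- The term in $V$ is $\omega^2+o(n^{-1/3})$, by the Marcinkiewicz–Zygmund strong law, since $V_1^2\in L^{3/2}$.
- The term in $\bar e$ is $O(1/T)$, by Lemma 4.
- The cross term is conditionally normal with variance $O(1/n)$, so it is $O(n^{-1/4})$.

Chi-square tail bounds give $\mathrm{RSS}_1/(nT)=\nu_0^2+O(T^{-1}+n^{-1/4})$. With $\Delta=\frac12\log(1+\omega^2/\nu_0^2)>0$, it follows that

$$\Lambda_n=\Delta\,(T-T_n^*)-\tfrac12\log(T/T_n^*)+O(1+Tn^{-1/4}).$$

The first term dominates whenever $|T-T_n^*|\to\infty$. ∎

For the nine deciles with $\omega=\nu_0$, the leading term of $T_n^*$ is about $23\log n$.

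### 4.2 Truncated Priors

Suppose instead that $G$ satisfies assumption 8 and has support bounded away from zero. Then $A_n=O(1)$, and Theorem 2 gives consistency whenever $T\to\infty$, however slowly. Truncating the scale prior below $\min_kr_k$ therefore removes the logarithmic threshold.

Truncation does not remove the bias. Let $X_i=1$, let $V_i$ be standard normal, and take $(\tau_1,\tau_2)=(1/4,3/4)$. With $z=\Phi^{-1}(3/4)$, we have $r_1=r_2=\phi(z)$ and

$$\xi_1=-\xi_2=\nu_0^2\left\{\frac1{2\phi(z)}-z\right\}\approx0.90\,\nu_0^2.$$

The fitted quartiles are pulled towards each other, and the root-$n$ rate requires $T$ to be at least of order $\sqrt n$.

## 5 Conclusion

The consistency theorem of SRG extends to a latent response when the first stage concentrates and outweighs the mass available at small scales. In the normal random effects model, under assumptions 7 and 8, the statistic $\Lambda_n$ separates consistency from collapse. We have not described the posterior when $\Lambda_n$ stays bounded. Improper priors and a growing number of quantiles are not treated. The threshold and the rate are proved only for balanced designs with an unrestricted latent range.

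## Appendix A Proof of Theorem 1

Put $m(v)=\int L(v,\theta)\,d\Pi$ and $\tau_*=\min(\tau_1,1-\tau_K)$. As in Berk (1966) and SRG, we bound separately the numerator and the denominator of

$$\Pi_n(\theta\notin U)=\frac{\int\int_{U^c}L(v,\theta)\,d\Pi\,dQ_n}{\int m(v)\,dQ_n}=\frac{I_{1n}}{I_{2n}}.$$

Lemma 1 gives bounds that hold for all $v$. Lemma 2 treats $v=V$ by a standard convexity argument (see Pollard 1991). Lemma 3 shows that consistency holds uniformly over all $v$ near $V$.

**Lemma 1.** *The following inequalities hold.*

*(a) $\tau_*\|v-Xb\|_1\le R_k(v,b)\le\|v-Xb\|_1$, and $|R_k(v,b)-R_k(v',b')|\le\|v-v'\|_1+\|X(b-b')\|_1$.*

*(b) $\sigma^{-n}e^{-nx/\sigma}\le x^{-n}$ for $x,\sigma>0$, and $m(v)\le\{\tau_*d(v)\}^{-Kn}$. If all $S_k\subset[\sigma_*,\infty)$, then also $m(v)\le\sigma_*^{-Kn}$.*

*(c) $\int_{\mathbb R^n}m(v)\,dv\le(2/\tau_*)^ne^{nA_n}$.*

*Proof.* Part (a) follows from the form of $\rho_\tau$. Part (b) follows from (a) and $te^{-t}\le1$.

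For (c), let $\sigma_l$ be the smallest scale, and discard all exponential factors in (3) except the $l$th. This gives

$$\int L(v,\theta)\,dv\le(2\sigma_l/\tau_*)^n\prod_k\sigma_k^{-n}\le(2M(\sigma)/\tau_*)^n.$$

Now integrate with respect to $\Pi$. ∎

**Lemma 2.** *Under assumptions 2 to 4, almost surely, $n^{-1}\sum_i|X_i|$ is bounded, and for all $k$ and all $\delta>0$,*

$$R_k(V,\beta_{0k})\to r_k,\qquad \liminf_n\inf_{|b-\beta_{0k}|\ge\delta}R_k(V,b)>r_k,\qquad \inf_bR_k(V,b)\to r_k.$$

*In particular, $\liminf_nd(V)\ge r_1$.*

*Proof.* The boundedness and the first limit follow from Kolmogorov's strong law.

Let $D_n(u)=R_k(V,\beta_{0k}+u)-R_k(V,\beta_{0k})$. Its summands are bounded by $|X_i||u|$, so almost surely $D_n-ED_n\to0$ on a countable dense set. Both $D_n$ and $ED_n$ have Lipschitz constants that are bounded in $n$. The convergence is therefore uniform on compact sets.

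The same Lipschitz bound, compactness of the sphere and assumption 3 give $\liminf_n\min_{|u|=\delta}ED_n(u)>0$. Hence the same is true of $D_n$. Since $D_n$ is convex and $D_n(0)=0$, this lower bound extends to $|u|\ge\delta$.

For $|u|\le\delta$ we have $D_n(u)\ge-C\delta$. Letting $\delta\downarrow0$ gives the last limit. The bound on $d(V)$ follows from Lemma 1(a). ∎

Let $\psi(\sigma,x)=\log\sigma+x/\sigma$ and $\psi_0=\sum_k\psi(\sigma_{0k},r_k)$.

**Lemma 3.** *Let assumptions 1 to 4 hold. Fix a sample path as in Lemma 2 and a neighborhood $U$ of $\theta_0$. There are $\delta,c,C>0$ such that, for large $n$ and all $v$ with $\|v-V\|_1\le\delta$,*

$$\int_{U^c}L(v,\theta)\,d\Pi\le e^{-n(\psi_0+2c)},\qquad e^{-n(\psi_0+c)}\le m(v)\le C^n.$$

*Proof.* We have $-n^{-1}\log L(v,\theta)=\sum_k\psi(\sigma_k,R_k(v,\beta_k))$. The function $\psi(\cdot,x)$ has a unique minimum on $S_k$, at the point nearest to $x$. The minimum value $\varphi_k(x)$ is continuous and strictly increasing on $(0,\infty)$, and on $[0,\infty)$ if $\inf S_k>0$.

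We claim that for some $\delta,c>0$ and all large $n$,

$$-n^{-1}\log L(v,\theta)\ge\psi_0+2c\quad\text{whenever }\|v-V\|_1\le\delta\text{ and }\theta\notin U.$$

Suppose not. Then along a subsequence there are $v^n$ and $\theta^n\notin U$ with $\|v^n-V\|_1\to0$ and

$$\limsup\sum_k\psi(\sigma_k^n,x_k^n)\le\psi_0,\qquad x_k^n=R_k(v^n,\beta_k^n).$$

By Lemmas 1(a) and 2, $\liminf x_k^n\ge r_k$. Also $\psi(\sigma_k^n,x_k^n)\ge\varphi_k(x_k^n)$ and $\psi_0=\sum_k\varphi_k(r_k)$. So for each $k$, both $\psi(\sigma_k^n,x_k^n)$ and $\varphi_k(x_k^n)$ tend to $\varphi_k(r_k)$.

It follows that $x_k^n\to r_k$, and Lemma 2 gives $\beta_k^n\to\beta_{0k}$. By the last part of assumption 4, the $\sigma_k^n$ stay in a compact subset of $S_k$. Each of their limit points minimizes $\psi(\cdot,r_k)$, so $\sigma_k^n\to\sigma_{0k}$. Thus $\theta^n\to\theta_0$, a contradiction. This proves the claim and the first inequality.

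Next, decrease $\delta$. By Lemmas 1(a) and 2, there is a fixed neighborhood $U'$ of $\theta_0$ on which $-n^{-1}\log L(v,\theta)\le\psi_0+c/2$, for large $n$ and $\|v-V\|_1\le\delta$. Since $\Pi(U')>0$, the lower bound on $m$ follows.

The upper bound follows from Lemma 1(b). Either the scales are bounded below, or $r_1>0$ and we may take $\delta$ so small that $d(v)\ge r_1/2$. ∎

*Proof (of Theorem 1).* Take $\delta$ and $c$ from Lemma 3, and let

$$I_{3n}=\int_{\|v-V\|_1>\delta}m(v)\,dQ_n.$$

In case (a), $I_{3n}=0$. In case (b), $I_{3n}\le\sigma_*^{-Kn}Q_n(\|v-V\|_1>\delta)$. In case (c), we split the integral according to whether $d(v)>\varepsilon_n$, and Lemma 1 gives

$$I_{3n}\le(\tau_*\varepsilon_n)^{-Kn}Q_n(\|v-V\|_1>\delta)+(2/\tau_*)^ne^{-n(B_n-A_n)}.$$

In every case, $n^{-1}\log I_{3n}\to-\infty$ and $Q_n(\|v-V\|_1\le\delta)\to1$. By Lemma 3, for large $n$,

$$I_{1n}\le e^{-n(\psi_0+2c)}+I_{3n},\qquad \tfrac12e^{-n(\psi_0+c)}\le I_{2n}\le C^n+I_{3n}.$$

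This proves propriety and (7). ∎

## Appendix B Proof of Theorem 2

We fix a sample path outside a null set and take $n$ large. Positive constants $c$ and $C$ may depend on the path and may change between occurrences, but they do not depend on $n$. Assumptions 7 and 8 imply assumptions 1 to 4.

Let $N=nT$, and let $\hat\gamma$ be the coefficient of $Z_{ij}$ in the regression that defines $\mathrm{RSS}_1$. Put

$$w_i(\gamma)=\bar C_i-\bar Z_i^T\gamma=V_i+\nu_0\bar e_i-\bar Z_i^T(\gamma-\gamma_0),$$

$$\mathcal E(v,\gamma)=(\gamma-\hat\gamma)^TW(\gamma-\hat\gamma)+\|v-w(\gamma)\|_2^2.$$

Then $\sum_{i,j}(C_{ij}-Z_{ij}^T\gamma-v_i)^2=\mathrm{RSS}_1+N\mathcal E(v,\gamma)$. Integrating out $\nu^2$ shows that $Q_n$ is the $v$-marginal of the density

$$J^{-1}\pi(\gamma)\{1+\mathcal E(v,\gamma)/s\}^{-\kappa},\qquad s=\frac{\mathrm{RSS}_1+2b_\nu}N,\quad \kappa=\frac N2+a_\nu\ge n.\tag{11}$$

Here $\pi$ denotes a prior density and $J$ is the normalizing constant. We also write $Q_n$ for this joint law. Finally, let

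$$D=\min_{b,\gamma}\mathcal E(Xb,\gamma)=\mathcal E(X\tilde b,\tilde\gamma)=(\mathrm{RSS}_0-\mathrm{RSS}_1)/N.$$

Lemmas 4 and 5 describe the first stage, and they suffice for part (i). Lemma 6 finds the mass near the least squares plane. Lemma 7 describes $\theta$ when $v$ is close to a plane.

**Lemma 4.** *The following hold.*

*(a) $\hat\gamma\to\gamma_0$, $\ s-\nu_0^2(1-1/T)\to0$, $\ \|\bar e\|_3\le CT^{-1/2}$ and $\|V\|_3\le C$. Also $c|b|\le\|Xb\|_1\le\|Xb\|_2\le C|b|$ for all $b$.*

*(b) $\|v-V\|_1\le C\{\mathcal E(v,\gamma)^{1/2}+T^{-1/2}+|\hat\gamma-\gamma_0|\}$ for all $v$ and $\gamma$.*

*(c) $D+|\tilde b|+|\tilde\gamma|\le C$, $\ cT-C\le T\Delta_n\le CT$, and $\kappa\log(1+D/s)=nT\Delta_n+O(1)$.*

*Proof.* Given the covariates, $\hat\gamma-\gamma_0$ is centered normal with covariance $\nu_0^2W^{-1}/N$, and $\mathrm{RSS}_1/\nu_0^2$ is chi-square with $N-n-q$ degrees of freedom. Tail bounds and the Borel–Cantelli lemma give the two limits in (a).

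For each $n$, the $\sqrt T\bar e_i$ are independent standard normal variables. The fourth central moment of the average of their absolute cubes is $O(n^{-2})$, so the Borel–Cantelli lemma bounds $\|\bar e\|_3$. The strong law bounds $\|V\|_3$. Assumption 3 makes $EX_1X_1^T$ nonsingular, so $c|b|^2\le\|Xb\|_2^2\le C|b|\,\|Xb\|_1$. This proves (a). Part (b) is the triangle inequality.

For (c), we have $D\le\mathcal E(0,\hat\gamma)\le C$. This bounds $\tilde\gamma$, and then $\tilde b$. By Lemma 2 and (b),

$$r_1-o(1)\le\|V-X\tilde b\|_1\le C(D^{1/2}+T^{-1/2})+o(1),$$

so $D\ge c-C/T$. The remaining statements follow because $2\Delta_n=\log\{1+D/(s-2b_\nu/N)\}$ and $c\le s\le C$. ∎

**Lemma 5.** *We have $C^{-n}T^{-n/2}\le J\le C^nT^{-n/2}$. If $T\to\infty$, then for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $Q_n(\mathcal E\ge\varepsilon)\le e^{-c_\varepsilon nT}$ for large $n$.*

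*Proof.* For the lower bound, restrict the integral to $|\gamma-\hat\gamma|\le T^{-1/2}$ and $\max_i|v_i-w_i(\gamma)|\le T^{-1/2}$. There $\kappa\mathcal E/s\le Cn$ and $\pi(\gamma)\ge c$. The volume is at least $cT^{-(n+q)/2}$, and $T\le e^n$.

For $\lambda\ge n$, the multivariate $t$ integral gives

$$\iint(1+\mathcal E/s)^{-\lambda}dv\,d\gamma\le C^nn^{n/2}\,\frac{\Gamma(\lambda-(n+q)/2)}{\Gamma(\lambda)}\le C^n(n/\lambda)^{n/2}.$$

Here we used that the ratio of gamma functions is at most $(\lambda/4)^{-(n+q)/2}$ for large $n$. Taking $\lambda=\kappa$ gives the upper bound on $J$. Taking $\lambda=n$ gives

$$Q_n(\mathcal E\ge\varepsilon)\le C^nT^{n/2}(1+\varepsilon/s)^{-(\kappa-n)},$$

which proves the last statement. ∎

**Lemma 6.** *If $\Lambda_n\to-\infty$, then $K\ge2$, $G(0,t]>0$ for every $t>0$, and $I_{2n}\ge C^{-n}e^{-n\Lambda_n}$.*

*Proof.* By (8) and Lemma 4(c),

$$A_n-(K-1)\log T\to\infty.\tag{12}$$

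So $M$ is not essentially bounded under the prior, which gives the first two statements.

Let $\mathcal S=\{\sigma:\max_k\sigma_k\le1,\ \min_k\sigma_k\le1/T\}$. Fix $\sigma\in\mathcal S$ with smallest coordinate $\sigma_l$, so that $M=\prod_{k\ne l}\sigma_k^{-1}$. Consider the region

$$|\beta_l-\tilde b|\le\frac1T,\qquad |\gamma-\tilde\gamma|\le\frac1T,\qquad |\beta_k-\beta_l|\le\sigma_k\ \ (k\ne l),\qquad \max_i|v_i-X_i^T\beta_l|\le\sigma_l.$$

Its volume is at least $cT^{-p-q}M^{-p}\sigma_l^n$, and the prior densities of $\beta$ and $\gamma$ are bounded below on it. On this region $R_k(v,\beta_k)\le C\sigma_k$ for every $k$, so $L\ge C^{-n}M^n\sigma_l^{-n}$. Also $\mathcal E^{1/2}\le D^{1/2}+C/T$, so

$$(1+\mathcal E/s)^{-\kappa}\ge C^{-n}e^{-nT\Delta_n}.$$

Using $T\le e^n$ and the upper bound on $J$, we obtain

$$I_{2n}\ge C^{-n}T^{n/2}e^{-nT\Delta_n}\int_{\mathcal S}M^{n-p}\,d\Pi.\tag{13}$$

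Let $\mu_j=\int M^jd\Pi\ge1$. Assumption 8 gives $A_n=O(n)$. The sequence $\mu_j$ is log-convex, so for $j\le n$,

$$\mu_j/\mu_{j-1}\le(\mu_{2n}/\mu_n)^{1/n}\le e^{2A_{2n}}\le C^n.$$

Hence $\mu_{n-p}\ge C^{-n}e^{nA_n}$.

Harris's (1960) inequality states that two coordinatewise nonincreasing functions of independent variables are nonnegatively correlated. We apply it to $M^{n-p}$ and the indicator of $\{\max_k\sigma_k\le1\}$. Since $M\le T^{K-1}$ when $\min_k\sigma_k>1/T$, we get

$$\int_{\mathcal S}M^{n-p}d\Pi\ge G(0,1]^K\mu_{n-p}-T^{(K-1)n}\ge C^{-n}e^{nA_n}.$$

The last step uses (12). Substitution in (13) completes the proof. ∎

Let $\bar m(v)$ be defined as $m(v)$, but with Lebesgue measure in place of the prior on $\beta$. Translating every $\beta_k$ by $b$ shows that $\bar m(Xb+y)=\bar m(y)$. By Lemmas 1 and 4(a), $\bar m(y)$ is finite when $d(y)>0$ and $n>p$.

**Lemma 7.** *Suppose that $G(0,t]>0$ for every $t>0$, and let $0<\delta<1$. There is $\varepsilon_\delta>0$ such that the following hold for large $n$, uniformly over $v=Xb+y$ with $d(y)>0$, $\|y\|_1\le\varepsilon_\delta$ and $|b-\tilde b|\le1$:*

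$$m(v)\ge c\,\bar m(y),\qquad \Pi_n\Big(\max_k|\beta_k-b|<\delta,\ \max_k\sigma_k<\delta\ \Big|\ v\Big)=1-o(1).$$

*Proof.* The integral $\bar m(y)$ is the product over $k$ of

$$\iint\sigma^{-n}e^{-nR_k(y,u)/\sigma}\,du\,dG(\sigma),\tag{14}$$

where $u$ stands for $\beta_k-b$. If $\varepsilon_\delta$ is small enough, then $R_k(y,u)\ge c|u|$ for $|u|\ge\delta$. By Lemma 1(b), the set $\{|u|\ge\delta\text{ or }\sigma\ge\delta\}$ contributes to (14) at most

$$\int_{|u|\ge\delta}(c|u|)^{-n}du+C\delta^{-n}\le C_\delta^n.$$

Choose $0<\sigma'<\sigma''<1/(2eC_\delta)$ with $G[\sigma',\sigma'']>0$, and decrease $\varepsilon_\delta$ so that $\varepsilon_\delta\le\sigma'/2$. Then $R_k(y,u)\le\sigma'$ on a fixed ball about $u=0$. So (14) is at least $c_\delta(e\sigma'')^{-n}\ge c_\delta(2C_\delta)^n$.

Thus all but a fraction $O(2^{-n})$ of $\bar m(v)$ comes from the set where $|\beta_k-b|<\delta$ and $\sigma_k<\delta$ for all $k$. The prior density of $\beta$ is bounded below on this set and bounded above everywhere. Both statements follow. ∎

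*Proof (of Theorem 2).* The density of $Q_n$ is at most $J^{-1}$, and $A_n<\infty$. Propriety follows from Lemma 1(c).

*Part (i).* Since $\Lambda_n\le CT$, we have $T\to\infty$. Take $\varepsilon_n=T^{-2}$. By Lemma 4(b), for large $n$, $\|v-V\|_1>\delta$ implies $\mathcal E\ge c\delta^2$. Lemma 5 then gives assumption 6(i).

Now let $v=Xb+y$ with $\|y\|_1\le T^{-2}$. We claim that

$$\mathcal E(v,\gamma)\ge D-C/T\quad\text{for every }\gamma.\tag{15}$$

We may suppose that $\mathcal E(v,\gamma)\le D$. Then $\gamma$ and $\|v\|_1$ are bounded, and hence so is $b$. Therefore $u=w(\gamma)-Xb$ satisfies $\|u\|_3\le C$. Considering $|u_i|\le T$ and $|u_i|>T$ separately gives

$$(u_i-y_i)^2\ge u_i^2-|u_i|^3/T-2T|y_i|.$$

Averaging over $i$ gives $\mathcal E(v,\gamma)\ge\mathcal E(Xb,\gamma)-C/T$, which proves (15).

By (11), (15) and Lemmas 4(c) and 5, the density of $Q_n$ on $\{d(v)\le T^{-2}\}$ is at most $C^nT^{n/2}e^{-nT\Delta_n}$. Thus assumption 6(ii) holds with $B_n-A_n=\Lambda_n-\log C$, and Theorem 1 applies.

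*Part (ii).* By Lemmas 1(b) and 6, for each $\varepsilon>0$,

$$\Pi_n(d(v)>\varepsilon)\le(\tau_*\varepsilon)^{-Kn}C^ne^{n\Lambda_n}\to0.$$

Decompose $v=Xb+y$ with $X^Ty=0$. This change of variables has a constant Jacobian, and $d(y)>0$ outside a null set. Since $|(X^TX)^{-1}X^Tz|\le C\|z\|_1$ for all $z$, we have $\|y\|_1\le Cd(v)$. Hence

$$\Pi_n(\|y\|_1>\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{16}$$

It remains to locate $b$. Fix $\delta\in(0,1)$ and a small $\varepsilon\le\varepsilon_\delta$, and condition on $y$ with $\|y\|_1\le\varepsilon$. Write $x=(b,\gamma)$ and $\tilde x=(\tilde b,\tilde\gamma)$. Then

$$\mathcal E(Xb,\gamma)=D+(x-\tilde x)^T\Omega(x-\tilde x),$$

where $\Omega\ge cI$ by assumption 7 and Lemma 4(a). Replacing $Xb$ by $Xb+y$ adds an affine function of $x$ whose gradient has norm at most $C\varepsilon$. Therefore

$$\mathcal E(Xb+y,\gamma)=\mathcal E_y+(x-x_y)^T\Omega(x-x_y),$$

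with $|x_y-\tilde x|\le C\varepsilon$ and $0\le\mathcal E_y\le2D+2\|y\|_2^2\le C+2n\varepsilon^2$.

The density in $x$ proportional to $(s+\mathcal E)^{-\kappa}$ is multivariate $t$, with mean $x_y$ and covariance $(s+\mathcal E_y)\Omega^{-1}/(2\kappa-p-q-2)$. Since $\kappa\ge n$, its mean square distance from $\tilde x$ is at most $C(\varepsilon^2+1/n)$.

The conditional posterior of $x$ is this $t$ density reweighted by $\pi(\gamma)\,m(Xb+y)/\bar m(y)$. The weight is at most $C$ everywhere. By Lemma 7, it is at least $c$ on $|x-\tilde x|\le1$, a set of $t$-probability at least $1/2$ when $\varepsilon$ is small. These constants do not depend on $\varepsilon$. Chebyshev's inequality gives

$$\Pi_n(|b-\tilde b|>\delta\mid y)\le C(\varepsilon^2+1/n)/\delta^2.$$

Use (16), let $n\to\infty$, and then let $\varepsilon\downarrow0$. This shows that $\Pi_n(|b-\tilde b|>\delta)\to0$. Together with (16) and Lemma 7, it proves (ii). ∎

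## Appendix C Proof of Theorem 3

Lemma 8 localizes the posterior, and Lemma 9 expands the score. The theorem follows by integrating the score along rays. Recall that $T\to\infty$.

**Lemma 8.** *There are nonrandom $\delta_n\to0$, with $T\delta_n\to\infty$, such that the set*

$$\mathcal N_n=\{\max(|\beta-\beta_0|,|\sigma-\sigma_0|,|\gamma-\gamma_0|,|\nu-\nu_0|)\le\delta_n\}$$

*satisfies $\Pi_n(\mathcal N_n)\to1$ in probability.*

*Proof.* It is enough to prove consistency for each component and then let $\delta_n$ decrease slowly. Theorem 2(i) covers $\theta$. By Lemmas 3 and 5 and the proof of Theorem 1,

$$\Pi_n(\mathcal E\ge\varepsilon)\le\{C^nQ_n(\mathcal E\ge\varepsilon)+I_{3n}\}/I_{2n}\to0.$$

Since $\hat\gamma\to\gamma_0$, this covers $\gamma$. Given the other variables, $\nu^2$ is inverse gamma with parameters $\kappa$ and $N(s+\mathcal E)/2$. Since $s\to\nu_0^2$, this covers $\nu$. ∎

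Put $h^2=\nu^2/T$ and $g_i(v)=\exp\{-\sum_k\rho_{\tau_k}(v-X_i^T\beta_k)/\sigma_k\}$. Given $(\sigma,\nu)$, the posterior density of $(\beta,\gamma)$ is proportional to $\pi(\beta)\pi(\gamma)e^\ell$, where

$$\ell=-\frac N{2\nu^2}(\gamma-\hat\gamma)^TW(\gamma-\hat\gamma)+\sum_i\log\int e^{-(v-w_i(\gamma))^2/(2h^2)}g_i(v)\,dv.$$

Let $P_{ik}$ be the probability of $\{v\le X_i^T\beta_k\}$ under the density proportional to the $i$th integrand. Shifting $v$ by $w_i(\gamma)$ and differentiating under the integral gives

$$\nabla_{\beta_k}\ell=-\sum_i\frac{X_i(P_{ik}-\tau_k)}{\sigma_k},\qquad \nabla_\gamma\ell=-\frac N{\nu^2}W(\gamma-\hat\gamma)-\sum_{i,k}\frac{\bar Z_i(P_{ik}-\tau_k)}{\sigma_k}.\tag{17}$$

**Lemma 9.** *Let $Y_i$ denote either $X_i$ or $\bar Z_i$, and put $d_{ik}=X_i^T(\beta_k-\beta_{0k})+\bar Z_i^T(\gamma-\gamma_0)$. Uniformly on $\mathcal N_n$,*

$$\begin{aligned}\frac1n\sum_iY_i(P_{ik}-\tau_k)={}&\frac1n\sum_iY_i\Big[f_k(X_i)d_{ik}+\frac{\nu_0^2}T\{f_k'(X_i)-a_kf_k(X_i)\}\Big]\\&+O_P(n^{-1/2})+o\big(T^{-1}+|\beta-\beta_0|+|\gamma-\gamma_0|\big).\end{aligned}$$

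*Proof.* We use the following comparison. Suppose that $\log g$ has Lipschitz constant $C$. Then the $N(w,h^2)$ law reweighted by $g$ lies stochastically between $N(w-Ch^2,h^2)$ and $N(w+Ch^2,h^2)$. This holds because its density ratios with respect to these two laws are monotone.

*Reduction to one kink.* The density $f$ is bounded, because $f'$ is bounded and $f$ integrates to one. The true quantiles $X_i^T\beta_{0k}$ are therefore uniformly separated. So there is $\varepsilon_0>0$ such that, on $\mathcal N_n$ and for large $n$, the point $\mu=X_i^T\beta_k$ is at distance at least $2\varepsilon_0$ from every other $X_i^T\beta_l$. On $|v-\mu|\le2\varepsilon_0$, the function $g_i$ is proportional to

$$g^\circ(v)=\exp\{a(v-\mu)-|v-\mu|/(2\sigma_k)\}.$$

Here $a=a_k+o(1)$ is given by (9) with $\sigma_l$ in place of $r_l$.

Replacing $g_i$ by $g^\circ$ changes $P_{ik}$ by $O(e^{-cT})$, by the comparison above. Indeed, if $|w_i-\mu|\le\varepsilon_0$, both laws give mass $O(e^{-cT})$ to $|v-\mu|>2\varepsilon_0$, and they agree conditionally on the complement. If $|w_i-\mu|>\varepsilon_0$, both probabilities are within $O(e^{-cT})$ of $I_{(w_i<\mu)}$.

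Completing the square, the probability under $g^\circ$ equals $\Psi\{(\mu-w_i-ah^2)/h\}$, where

$$\Psi(t)=\frac{\int_{-\infty}^0\phi(y+t)e^{-h|y|/(2\sigma_k)}dy}{\int_{-\infty}^\infty\phi(y+t)e^{-h|y|/(2\sigma_k)}dy}.$$

The function $\Psi$ is increasing, since the integrands form an exponential family in $-t$. It satisfies $\Psi(-t)=1-\Psi(t)$, and the comparison gives $\Phi(t-Ch)\le\Psi(t)\le\Phi(t+Ch)$. So $\Psi$ is the distribution function of a symmetric variable $\zeta$ that can be coupled within $Ch$ of a standard normal variable. Its law does not depend on $i$. Taking $\zeta$ independent of the data, we have

$$P_{ik}=P_\zeta\big(V_i+\nu_0\bar e_i\le X_i^T\beta_{0k}+d_{ik}-ah^2-h\zeta\big)+O(e^{-cT}).\tag{18}$$

*Fluctuation.* Condition on all the covariates. For fixed $\zeta$, the event in (18) says that $(V_i+\nu_0\bar e_i,X_i,\bar Z_i)$ lies in a half-space that does not depend on $i$. Half-spaces form a VC class, and the weights $Y_i$ are bounded. Symmetrization and the entropy bound for Rademacher processes therefore show that the weighted averages of these indicators differ from their conditional means by $O_P(n^{-1/2})$, uniformly over all half-spaces (van der Vaart and Wellner 1996, sections 2.2, 2.3 and 2.6). Neither step needs identical distributions. Averaging over $\zeta$ preserves the bound.

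*Mean.* Let $F$ be the distribution function of $f$, and put $\chi_i=\nu_0\bar e_i+h\zeta$. The conditional mean of the main term in (18) is

$$E\,F(X_i^T\beta_{0k}+d_{ik}-ah^2-\chi_i\mid X_i).$$

The variable $\chi_i$ has mean zero, variance $\{2\nu_0^2+o(1)\}/T$ and fourth moment $O(T^{-2})$. Expand to second order in $\chi_i$, and then to first order in $d_{ik}-ah^2=o(1)$. Since $f'$ is bounded and uniformly continuous, the mean equals

$$\tau_k+f_k(X_i)d_{ik}+\frac{\nu_0^2}T\{f_k'(X_i)-a_kf_k(X_i)\}+o(T^{-1}+|d_{ik}|),$$

uniformly in $i$ and on $\mathcal N_n$. ∎

*Proof (of Theorem 3).* Put $u=\beta-\beta_0-\xi/T$ and $z=\gamma-\gamma_0$, and regard $\ell$ as a function of $x=(u,z)$. Below, $\epsilon_n$ denotes a nonnegative term of order $O_P(n^{-1/2})+o_P(T^{-1})$ that does not depend on the parameters. Lemma 9, the law of large numbers and (9) give, uniformly on $\mathcal N_n$,

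$$\frac1n\sum_iX_i(P_{ik}-\tau_k)=H_ku_k+o_P(1)|u|+O(|z|+\epsilon_n),$$

$$\frac1n\sum_i\bar Z_i(P_{ik}-\tau_k)=O(|u|+|z|+T^{-1}+\epsilon_n).$$

Insert these in (17). With probability tending to one, throughout $\mathcal N_n$,

$$\begin{aligned}\frac1nx^T\nabla\ell&\le-c|u|^2-cT|z|^2+C|u|(|z|+\epsilon_n)+C|z|\big(T|\hat\gamma-\gamma_0|+|z|+T^{-1}+\epsilon_n\big)\\&\le-c'|x|^2+C'\big(\epsilon_n^2+T|\hat\gamma-\gamma_0|^2+T^{-3}\big).\end{aligned}$$

The second line uses Young's inequality and $T\to\infty$. The constants here are nonrandom.

Let $\varrho_n=t_n/\sqrt n+\eta/T$. Since $T|\hat\gamma-\gamma_0|^2=O_P(1/n)$, the last bracket is $o_P(\varrho_n^2)$. So with probability tending to one,

$$x^T\nabla\ell\le-\tfrac12c'n|x|^2\quad\text{at all points of }\mathcal N_n\text{ with }|x|\ge\varrho_n/2.$$

For fixed $(\sigma,\nu)$ within $\delta_n$ of their limits, the section of $\mathcal N_n$ is convex. It contains $x=0$ for large $n$, because $T\delta_n\to\infty$. For $x$ in this section with $|x|>\varrho_n$, integration from $x/2$ to $x$ gives

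$$\ell(x)-\ell(x/2)\le-\tfrac3{16}c'n|x|^2\le-\tfrac3{16}c't_n^2.$$

The prior densities are bounded above and below on the section. The change of variables $x\mapsto x/2$ therefore bounds the conditional posterior probability of these $x$ by $C2^{pK+q}e^{-3c't_n^2/16}$. Integrating over $(\sigma,\nu)$ and using Lemma 8 proves (10).

If $\liminf T/\sqrt n>0$, then (10) gives contraction at $\beta_0$ at rate $n^{-1/2}$. Otherwise $\sqrt n/T\to\infty$ along a subsequence. If $\xi\ne0$, take $\eta=|\xi|/4$, and take $t_n=(\sqrt n/T)^{1/2}$ along that subsequence. By (10), the posterior then concentrates on $|\beta-\beta_0|\ge|\xi|/(2T)$, so the rate $n^{-1/2}$ fails. ∎
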